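\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs for Optimal Greedy\\ Online Contention Resolution Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Online Contention Resolution Scheme (OCRS) rounds a fractional solution while
its elements are revealed one at a time. A \emph{greedy} OCRS keeps its guarantee
even if the order is chosen by an adversary who knows all random outcomes.
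Livanos proved that the optimal selectability of a greedy OCRS for a single item
is $1/e$.

We give a simpler proof. If element $i$ is kept with probability $1/(1+x_i)$,
then every element is selectable with probability exactly $\prod_j 1/(1+x_j)$,
which is at least $1/e$. Optimality follows by taking one average, and the same
product gives $1/e$ for partition and transversal matroids. The only analytic
fact we use is $1+t\le e^t$. We also show that an improvement to $1-1/e$, stated
by Livanos for transversal matroids of minimum degree three, needs an additional
hypothesis, and we prove it under that hypothesis.
\end{abstract}

\section{Introduction}

A seller who meets buyers one at a time must answer each of them before learning
what the others want. A common way to handle such problems is to solve a
relaxation in which the supply constraints hold only in expectation, and then to
round its solution online. The basic case has one item. Buyer $i$ requests it
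independently with probability $x_i$, where $\sum_i x_i\le 1$, and each request
should have a good chance of being granted. This paper simplifies the solution of
this problem when the arrival order is fully adversarial.

\subsection{Online Contention Resolution Schemes}

Contention resolution schemes are due to Chekuri, Vondr\'ak and
Zenklusen~\cite{CVZ}, and their online version to Feldman, Svensson and
Zenklusen~\cite{FSZ}. A \emph{greedy} OCRS commits in advance to a family of
feasible sets and then grants every request that this family allows. It is
\emph{$c$-selectable} if each request, with probability at least $c$, would be
granted in every arrival order.

The greedy OCRS of~\cite{FSZ} for matroids is $1/4$-selectable.
Livanos~\cite{Liv} showed that the right constant for a single item is $1/e$. His
paper contains two schemes, and these have the simplest earlier proofs we know.
Both keep each element $i$ with some probability $q_i$, so both must bound
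\begin{equation}\label{eq:general}
q_i\prod_{j\ne i}(1-x_jq_j).
\end{equation}
Livanos takes $q_i=1-x_i/2$ and proves a logarithmic inequality for each of the
two kinds of factor. The second scheme, due to Vondr\'ak, takes
$q_i=(1-e^{-x_i})/x_i$. This makes the factors with $j\ne i$ exponentials, and
leaves a function of $x_i$ to be minimized.

\subsection{Our contributions}

We make the two kinds of factor in~\eqref{eq:general} \emph{equal}, by solving
$q_j=1-x_jq_j$. Element $i$ then plays no special role, and there is no auxiliary
inequality to prove or function to minimize. Altogether, we contribute the
following.
\begin{itemize}
\item A two-line proof of the main theorem of~\cite{Liv}
(Theorem~\ref{thm:single} and Corollary~\ref{cor:partition}).
\item A proof of optimality with no optimization over distributions of sets
(Theorem~\ref{thm:tight}).
\item A proof for transversal matroids by the same product, valid on the whole
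matroid polytope, and a correction concerning the role of degrees
(Theorems~\ref{thm:transversal} and~\ref{thm:degree}).
\end{itemize}

The first two statements are proved in Section~\ref{sec:single}.

\begin{theorem}[{\cite[Theorem 1.1]{Liv}}]\label{thm:single}
The single-item constraint has a randomized greedy OCRS with selectability $1/e$.
\end{theorem}

\begin{corollary}[{\cite[Corollary 1.2]{Liv}}]\label{cor:partition}
The same holds for every partition matroid.
\end{corollary}

Section~\ref{sec:tight} shows that the constant cannot be raised.

\begin{theorem}[{\cite[Theorem 1.3]{Liv}}]\label{thm:tight}
Let $\eps>0$. On a sufficiently large ground set, no greedy OCRS for the
single-item constraint is $(1/e+\eps)$-selectable.
\end{theorem}

Section~\ref{sec:transversal} treats transversal matroids. We write $N(\cdot)$ for
neighbourhoods in a graph.

\begin{theorem}[{cf.\ \cite[Theorem 1.4]{Liv}}]\label{thm:transversal}
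The transversal matroid on $U$ defined by a bipartite graph $(U\cup V,E)$ has a
randomized greedy OCRS with selectability $1/e$. If $|N(u)|\ge d$ for all
$u\in U$, the guarantee can be raised to $e^{-1/d}$ at every point $x$ with
\begin{equation}\label{eq:load}
\sum_{u\in N(v)}x_u\le 1\qquad\text{for all }v\in V.
\end{equation}
\end{theorem}

For $d=3$ this gives $e^{-1/3}\ge 2/3>1-1/e$. In~\cite{Liv}, the guarantee $1-1/e$
for $d=3$ is stated without~\eqref{eq:load}, but the proofs of both transversal
guarantees use~\eqref{eq:load} as a property of the relaxation. It need not be
one: in $K_{3,3}$ the set $U$ is independent, and its indicator vector
violates~\eqref{eq:load}. Theorem~\ref{thm:transversal} shows that $1/e$ holds
regardless. The improvement does not.

\begin{theorem}\label{thm:degree}
For every integer $d\ge1$ and every $\eps>0$, some transversal matroid with
$|N(u)|=d$ for all $u\in U$ has no $(1/e+\eps)$-selectable greedy OCRS.
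\end{theorem}

\subsection{Related work}

The algebra behind our choice of $q_i$ is known from the slotted Aloha protocol,
where user $i$ transmits with probability $p_i$ and succeeds with probability
$p_i\prod_{j\ne i}(1-p_j)$. Xie, Walsh and Weber~\cite[Section II]{XWW} describe
the achievable rates through the substitution $p_i=\delta x_i/(1+\delta x_i)$. Our
scheme corresponds to $p_i=x_iq_i$ and $\delta=1$. We are not aware of an earlier
use of this substitution to prove Theorem~\ref{thm:single}. For optimality we use
the uniform instance of~\cite{Liv} and shorten its double counting to the
classical calculation of Aloha's throughput~\cite{Rob}.

Replacing a transversal matroid by a partition matroid with one part for each
vertex of $V$ is familiar from secretary problems; see
\cite[Appendix A.5]{FSZ2}. Routing requests at random according to a fractional
matching is also standard; see Alaei, Hajiaghayi and Liaghat~\cite{AHL}.

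Against weaker adversaries, selectability $1/2$ is possible for a single
item~\cite{Ala} and for matroids~\cite{LS}. Fu et al.~\cite{Fu} obtain $1/e$ for a
single item without knowing $x$, by a scheme that is not greedy. The stationary
OCRSs of Aminian, Niazadeh and Nuti~\cite{ANN} also exploit product-form
distributions, but hide their random bits from the adversary. Abdi et
al.~\cite{ABHM} give optimal matroid prophet inequalities against an adversary who
sees everything; their guarantee concerns total value rather than each element.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the definitions. Sections~\ref{sec:single},
\ref{sec:tight} and~\ref{sec:transversal} contain the complete proofs of the
single-item guarantee, its optimality and its extension to transversal matroids.
Theorem~\ref{thm:degree}, on which nothing else depends, is proved in
Appendix~\ref{app:degree}.

\section{Preliminaries}\label{sec:prelim}

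Let $\cI$ be a down-closed family of \emph{feasible} subsets of a finite set
$\cN$, and let $\cP$ be the convex hull of their indicator vectors. Given
$x\in\cP$, the set $R$ of \emph{active} elements contains each $i$ independently
with probability $x_i$. We assume that all singletons are feasible, since other
elements are never active. We write $I+i$ for $I\cup\{i\}$.

\begin{definition}[Greedy OCRS \cite{FSZ}]
Given $x\in\cP$, a \emph{greedy OCRS} draws a nonempty down-closed family
$\cF\subseteq\cI$, independently of $R$. It accepts an arriving element $i$
exactly when $i$ is active and $I+i\in\cF$, where $I$ is the set accepted so far.
\end{definition}

\begin{definition}[Selectability \cite{FSZ}]
An element $i$ is \emph{selectable} if $I+i\in\cF$ for all $I\in\cF$ with
$I\subseteq R$. The scheme is \emph{$c$-selectable} if
$\Pr[i\text{ is selectable}]\ge c$ for all $x\in\cP$ and $i\in\cN$.
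\end{definition}

Whether $i$ is selectable depends only on $\cF$ and $R\setminus\{i\}$, so it is
independent of whether $i$ is active. An active element is selectable exactly when
it is accepted in every order, because an adversary can present a violating set
$I$ first.

In the \emph{single-item setting} the feasible sets have at most one element, and
$\cP=\{x\ge0:\sum_i x_i\le1\}$. Choosing $\cF$ amounts to choosing the set
$K=\{i:\{i\}\in\cF\}$ of \emph{kept} elements. An element is selectable exactly
when it is kept and no other element is both kept and active.

In a \emph{partition matroid}, $\cN$ is split into parts, and a set is feasible if
it has at most one element in each part. In the \emph{transversal matroid} of a
bipartite graph $(U\cup V,E)$, the ground set is $U$, and a set is feasible if
some matching covers it.

\section{A $1/e$-selectable greedy OCRS for a single item}\label{sec:single}

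\begin{proof}[Proof of Theorem~\ref{thm:single}]
Keep each element $j$ independently with probability $\frac1{1+x_j}$. The
probability that $j$ is not both kept and active is $1-\frac{x_j}{1+x_j}$, which
is again $\frac1{1+x_j}$. Hence, for every $i$,
\[
\Pr[i\text{ is selectable}]
=\prod_{j\in\cN}\frac1{1+x_j}
\ge\prod_{j\in\cN}e^{-x_j}
\ge\frac1e.\qedhere
\]
\end{proof}

Running this scheme separately on each part proves
Corollary~\ref{cor:partition}, since $x$ sums to at most $1$ on a part and
elements of different parts do not interact.

\section{$1/e$ is optimal}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take $n\ge2$ elements, all with $x_i=1/n$, and any greedy OCRS. Condition on its
kept set $K$, and let $k=|K|$. A uniformly random element is then selectable with
probability
\begin{equation}\label{eq:one}
\frac kn\Bigl(1-\frac1n\Bigr)^{k-1}
\le e^{k/n-1}\,e^{-(k-1)/n}
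=e^{-1+1/n}.
\end{equation}
The inequality is trivial for $k=0$, and otherwise applies $1+t\le e^t$ to each
factor. The bound does not depend on $K$, so it holds unconditionally. Thus some
element is selectable with probability at most $e^{-1+1/n}$, which is less than
$1/e+\eps$ for large $n$.
\end{proof}

\section{Extension to Transversal Matroids}\label{sec:transversal}

Each element chooses a random neighbour, and each vertex of $V$ runs the scheme of
Section~\ref{sec:single}.

\begin{lemma}\label{lem:route}
Let $x\in\cP$. Suppose that edge weights $y_{uv}\ge0$ satisfy
$\sum_{v\in N(u)}y_{uv}=x_u$ for all $u\in U$ and $\sum_{u\in N(v)}y_{uv}\le b$
for all $v\in V$. Then there is a greedy OCRS under which, at $x$, every element
is selectable with probability at least $e^{-b}$.
\end{lemma}

\begin{proof}
Write $y_{uv}=x_up_{uv}$, where $(p_{uv})_v$ is a probability distribution on
$N(u)$, arbitrary if $x_u=0$. Independently for each $u$, draw $v$ from this
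distribution. With probability $1/(1+y_{uv})$ give $u$ the label $v$, and
otherwise leave $u$ unlabelled. Let $\cF$ consist of the sets of labelled elements
whose labels are distinct. This family is down-closed, and the labels match each
of its sets into $V$.

An element is selectable exactly when it has a label that no other active element
has. An element $w\in N(v)$ is active with label $v$ with probability
$y_{wv}/(1+y_{wv})$, independently of the other elements. Summing over the label
of $u$ gives
\[
\Pr[u\text{ is selectable}]
=\sum_{v\in N(u)}p_{uv}\prod_{w\in N(v)}\frac1{1+y_{wv}}
\ge\sum_{v\in N(u)}p_{uv}\,e^{-b}
=e^{-b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transversal}]
Since $x\in\cP$, some random feasible set contains each $u$ with probability
$x_u$. Match exactly the elements of this set into $V$, and let $y_{uv}$ be the
probability that the edge $uv$ is used. Then Lemma~\ref{lem:route} applies with
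$b=1$. If \eqref{eq:load} holds and $|N(u)|\ge d$ for all $u$, it also applies
with $y_{uv}=x_u/|N(u)|$ and $b=1/d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABHM}
H.~Abdi, K.~Banihashem, M.~Hajiaghayi and D.~Mittal.
Optimal matroid prophets against almighty adversaries and delegation.
arXiv:2611.30933, 2026.

\bibitem{Ala}
S.~Alaei.
Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers.
\emph{SIAM Journal on Computing}, 43(2):930--972, 2014.

\bibitem{AHL}
S.~Alaei, M.~Hajiaghayi and V.~Liaghat.
Online prophet-inequality matching with applications to ad allocation.
In \emph{EC}, 2012.

\bibitem{ANN}
M.~R.~Aminian, R.~Niazadeh and P.~Nuti.
Stationary online contention resolution schemes: Theory and applications to
Bayesian online resource allocation.
arXiv:2603.21532, 2026.

\bibitem{CVZ}
C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention
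resolution schemes.
In \emph{STOC}, pages 783--792, 2011.

\bibitem{FSZ}
M.~Feldman, O.~Svensson and R.~Zenklusen.
Online contention resolution schemes.
In \emph{SODA}, 2016. arXiv:1508.00142.

\bibitem{FSZ2}
M.~Feldman, O.~Svensson and R.~Zenklusen.
A framework for the secretary problem on the intersection of matroids.
arXiv:1704.02608, 2017.

\bibitem{Fu}
H.~Fu, P.~Lu, Z.~G.~Tang, A.~Turkieltaub, H.~Wu, J.~Wu and Q.~Zhang.
Oblivious online contention resolution schemes.
arXiv:2111.10607, 2021.

\bibitem{LS}
E.~Lee and S.~Singla.
Optimal online contention resolution schemes via ex-ante prophet inequalities.
In \emph{ESA}, 2018.

\bibitem{Liv}
V.~Livanos.
Simple and optimal greedy online contention resolution schemes.
In \emph{NeurIPS}, 2022. arXiv:2111.13253.
Statement numbers and our comments refer to the arXiv version.

\bibitem{Rob}
L.~G.~Roberts.
ALOHA packet system with and without slots and capture.
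ARPA Satellite System Note 8, 1972.

\bibitem{XWW}
N.~Xie, J.~M.~Walsh and S.~Weber.
Properties of an Aloha-like stability region.
\emph{IEEE Transactions on Information Theory},
doi:10.1109/TIT.2016.2640302. arXiv:1408.3469.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}

We take many copies of the instance of Section~\ref{sec:tight} and raise their
degrees with a few shared vertices. Let $U$ consist of disjoint blocks
$U_1,\dots,U_m$, each of size $n\ge2$. Join every element of $U_j$ to a vertex
$v_j$ private to that block, and to $d-1$ vertices common to all blocks. Every
element has degree $d$, and a feasible set that meets $r$ blocks has at most
$r+d-1$ elements. Set $x_u=1/n$ for all $u$. Then $x\in\cP$, because one uniformly
random element from each block forms a feasible set.

Consider a $c$-selectable greedy OCRS, and let $Z$ be the set of elements that are
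both active and selectable. Then $\mathbb{E}|Z|\ge c\sum_u x_u=cm$. To bound
$\mathbb{E}|Z|$ from above, condition on $\cF$ and define
\[
K_j=\{u\in U_j:\ I+u\in\cF\text{ for all }I\in\cF\text{ with }
I\subseteq R\setminus U_j\}.
\]
Put $A_j=K_j\cap R$ and $Z_j=Z\cap U_j$, so that $Z_j\subseteq A_j$. The set $K_j$
is determined by $R\setminus U_j$. Given $R\setminus U_j$, the probability that
$|A_j|=1$ is therefore the left side of~\eqref{eq:one} with $k=|K_j|$. Hence
\[
\Pr[\,|A_j|=1\,]\le e^{-1+1/n}.
\]

Let $J=\{j: Z_j\ne\emptyset\text{ and }|A_j|\ge2\}$. For each $j\in J$, choose
$f_j\in A_j$ with $|Z_j+f_j|\ge2$. We claim that
\[
T=\bigcup_{j\in J}(Z_j+f_j)
\]
belongs to $\cF$. Start from the empty set and add the elements $f_j$ one at a
time. Each step stays in $\cF$, since $f_j\in K_j$ and the current set lies in
$R\setminus U_j$. Then add the remaining elements of $T$. These steps stay in
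$\cF$ too, since those elements are selectable and the current set lies in $R$.

So $T$ is feasible, and $2|J|\le|T|\le|J|+d-1$. This gives $|J|\le d-1$ and
$|T|\le2(d-1)$. For $j\notin J$, either $Z_j$ is empty or $|Z_j|=|A_j|=1$.
Consequently
\[
|Z|\le|\{j:|A_j|=1\}|+2(d-1).
\]
Taking expectations over $R$ and $\cF$, we obtain
\[
c\le e^{-1+1/n}+\frac{2(d-1)}m,
\]
which is less than $1/e+\eps$ for large $n$ and $m$.\qed

\begin{remark}
For $d=3$, the choice $n=4$ and $m=40$ already gives $c<0.58<1-1/e$. The point $x$
lies in the matroid polytope, so this counterexample applies to every polyhedral
relaxation of the matroid.
\end{remark}

\end{document}
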